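# The Lebesgue constant of the Orthogonal Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the error of the Orthogonal Greedy Algorithm (OGA) after exactly $m$ steps with the best $m$-term error, for dictionaries of coherence $M$ in a Hilbert space. For $m\le\frac3{10}(M^{-1}+1)$ we prove that
$$\|f_m\|\le \frac{1-M}{1-(2m-1)M}\,\sigma_m(f),$$
and that this constant is the best possible. In the whole range $m<\frac12(M^{-1}+1)$ we find the best constant within a factor of 3, and we find its exact asymptotics at the end of the range. Earlier inequalities needed either at least $2m$ steps or a factor of order $\sqrt m$.

## 1. Introduction

The Orthogonal Greedy Algorithm, or Orthogonal Matching Pursuit, recovers every $m$-sparse signal in $m$ steps when the coherence $M$ of the dictionary satisfies $m<\frac12(M^{-1}+1)$; see [11]. Temlyakov and Zheltov [10] showed that at $m=\frac12(M^{-1}+1)$ it may never recover the signal. We ask how far from optimal the first $m$ steps can be for an arbitrary signal when $m$ is below this threshold.

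Section 2 recalls the known inequalities and states ours. Section 3 constructs the dictionaries that give the lower bounds. The upper bounds are proved in Section 4.

Let $H$ be a real Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors, called atoms, with dense span. For $0<M<1$ we call it *$M$-coherent* if $|\langle\varphi,\psi\rangle|\le M$ for distinct atoms $\varphi,\psi$. We write $P_S$ for the orthogonal projection onto the span of a finite set $S$, and
$$\sigma_m(f):=\inf_{S\subset\mathcal D,\ |S|\le m}\|f-P_Sf\|.$$
Throughout, $x_+=\max(x,0)$ and
$$K:=1+\frac1M,\qquad \rho:=1+M=KM,$$
so the recovery condition reads $2m<K$.

OGA starts from $f_0=f$ and $S_0=\varnothing$. Step $n=0,1,\dots$ is as follows.

- Choose an atom $g_n$ with $|\langle f_n,g_n\rangle|=d_n:=\sup_{\varphi\in\mathcal D}|\langle f_n,\varphi\rangle|$.
- Put $S_{n+1}=S_n\cup\{g_n\}$ and $f_{n+1}=f-P_{S_{n+1}}f$.

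As usual, we assume that the supremum is attained. Ties may be broken arbitrarily.

## 2. Lebesgue-type inequalities without extra steps

Gilbert, Muthukrishnan and Strauss [4] bounded $\|f_m\|$ by $8\sqrt m\,\sigma_m(f)$ for small $mM$. Tropp [11] refined this as follows. In Theorems 1–3, $\mathcal D$ is $M$-coherent and $f\in H$ is arbitrary.

**Theorem 1** ([11]). *If $m\le\frac1{3M}$, then $\|f_m\|\le\sqrt{1+6m}\,\sigma_m(f)$.*

Later work removed the growing factor by running the algorithm longer. Donoho, Elad and Temlyakov [3] used about $m\log m$ steps, for $m\le\frac1{20}M^{-2/3}$. Temlyakov and Zheltov widened the range of $m$ by means of an additive inequality.

**Theorem 2** ([10]). *If $p<s$ and $p+s<\frac1{2M}$, then*
$$\|f_{p+s}\|^2\le 7Ms\|f_p\|^2+\sigma_s(f_p)^2.$$

They deduced the bound $3\sigma_m(f)$ after $m2^{O(\sqrt{\log m})}$ steps, provided that $m2^{\sqrt{2\log_2m}}\le\frac1{26M}$. Livshitz then reached the right order in both the number of steps and the range.

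**Theorem 3** ([6]). *If $m\le\frac1{20M}$, then $\|f_{2m}\|\le3\sigma_m(f)$.*

The numerical constants in Theorem 3 have since been improved; see [9]. Under restricted isometry assumptions one has $\|f_{Am}\|\le C\sigma_m(f)$ with a large constant $A$; see [12, 2]. An inequality with $m$ steps and an absolute constant is known in the weaker norm $\sup_{\varphi\in\mathcal D}|\langle\cdot,\varphi\rangle|$; see [8] and [7, Section 5.3].

We show that no extra steps are needed in the norm of $H$ either. Define the *Lebesgue constant* $L(m,M)$ as the least $L$ such that $\|f_m\|\le L\sigma_m(f)$ for all $H$, all $M$-coherent dictionaries, all signals and all realizations of OGA.

**Theorem 4.** *If $1\le m\le\frac3{10}(M^{-1}+1)$, then*
$$L(m,M)=\frac{1-M}{1-(2m-1)M}=\frac{K-2}{K-2m}.$$

For instance, under the hypothesis of Theorem 3 we get $\|f_m\|\le\frac{10}9\sigma_m(f)$. The next theorem covers every $m$ below the threshold.

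**Theorem 5.** *Let $1\le m<\frac12(M^{-1}+1)$, and put*
$$\Sigma:=\sum_{j=0}^{m-1}(K-2m-j)_+^2,\qquad U:=(K-2)\sqrt{m/\Sigma}.$$
*Then $\frac13U\le L(m,M)\le U$. Moreover, $L(m,M)/U\to1/\sqrt3$ whenever $m\to\infty$ and $2m/K\to1$.*

**Corollary 6.** *Let $\varepsilon:=1-(2m-1)M>0$. For every $M$-coherent dictionary and every $f$,*
$$\|f_m\|\le\sqrt3\,\varepsilon^{-3/2}\sigma_m(f).$$
*For $m\ge2$ we have, with absolute implied constants,*
$$L(m,M)\asymp\frac1{\varepsilon\sqrt{\varepsilon+M}}.$$

Thus the formula of Theorem 4 cannot persist up to the threshold. We do not determine the exact value of $L(m,M)$ for $\frac3{10}K<m<\frac12K$.

Our upper bound also holds from an intermediate residual.

**Theorem 7.** *Let $p\ge0$, $s\ge1$ and $p+2s<K$. For every $M$-coherent dictionary and every $f$,*
$$\|f_{p+s}\|^2\le\frac{s\left((K-p-2)^2+p\right)}{\sum_{j=0}^{s-1}(K-p-2s-j)_+^2}\;\sigma_s(f_p)^2.$$

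As a consequence, the initial residual in the error term of Theorem 2 can be replaced by the final one.

**Corollary 8.** *For every $M$-coherent dictionary, every $f$, $s\ge1$ and $0\le p\le s$,*
$$\|f_{p+s}\|^2\le6Ms\|f_{p+s}\|^2+\sigma_s(f_p)^2.$$

From Livshitz [6] we take the idea of separating the steps that choose an atom of a near-best approximant from those that do not, and of charging the latter to the part of the signal orthogonal to those atoms. Coherence bounds for projected atoms, such as (5) below, appear in the study of exact recovery by Herzet, Soussen, Idier and Gribonval [5]. The new ingredients are sharp one-step inequalities and a weighted potential that combines them.

## 3. Dictionaries on which OGA does worst

Both examples start from atoms whose mutual scalar products all equal $-M$. This configuration is known to be extremal for exact recovery [1, 5]. Put $b=K-2m$.

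**Theorem 9.** *Let $b>0$.*

(a) $L(m,M)\ge(K-2)/b$.

(b) *Suppose that $m\ge10$ and $b<m/3$. Put $J=\lceil b\rceil$, $k=K-J$, $\ell=k-m$ and $\tau=1-M(J+1)$. Then*
$$\frac{L(m,M)^2}{U^2}\ge\left(\frac{k-1}{K-2}\right)^2\cdot\frac\ell k\cdot\frac{2\tau}{2\tau+\rho}.\tag{1}$$

*Proof.* For now let $J$ be any integer with $1\le J\le m$, and put $N=m+J$, $k=K-J$, $\ell=k-m>0$. Since $N<K$, there are linearly independent vectors $\varphi_1,\dots,\varphi_N$ with Gram matrix $\rho(\delta_{ii'}-1/K)$. They have norm 1 and mutual scalar products $-M$. By induction on $n$, after any $n<N$ of them are projected out, the others have Gram matrix
$$\rho\left(\delta_{ii'}-\frac1{K-n}\right).\tag{2}$$

Put $\zeta=k(k-1)/\ell$ and $y_n=K-n-1$. Define
$$f=\sum_{i=1}^Nx_i\varphi_i,\qquad x_i=\begin{cases}\zeta-2(K-i),&i\le J,\\ \zeta,&i>J.\end{cases}$$
For $0\le n\le J$ we have $2\sum_{i=n+1}^J(K-i)=(K-n)y_n-\ell\zeta$. Hence $\sum_{i>n}x_i=(K-n)(\zeta-y_n)$. If $S_n=\{\varphi_1,\dots,\varphi_n\}$, then (2) gives
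$$\langle f_n,\varphi_i\rangle=\rho(x_i-\zeta+y_n),\qquad i>n.\tag{3}$$
These numbers lie in $[-\rho y_n,\rho y_n]$. For $n<J$, the one with $i=n+1$ equals $-\rho y_n$. So OGA may begin by choosing $\varphi_1,\dots,\varphi_J$.

(a) Take $J=1$ and the dictionary $\{\varphi_1,\dots,\varphi_{m+1}\}$ in its span. All atoms have the same distance $h>0$ from the span of the others. After $m$ steps exactly one atom is unchosen, and it is not $\varphi_1$. Thus $\|f_m\|=\zeta h$, while $\sigma_m(f)\le|x_1|h$. The claim follows from
$$\zeta=(K-1)(K-2)/\ell,\qquad |x_1|=(K-1)b/\ell.$$

(b) Now $k=2m-\eta$ and $\ell=m-\eta$, where $\eta=J-b\in[0,1)$. Also $\tau>2/3$, because $M<1/(2m-1)$. We add $t=m-J$ atoms, which will occupy the remaining steps.

Put $z=\frac1m\sum_{i=1}^N\varphi_i$ and $\beta=MJ/m$. Then $\langle z,\varphi_i\rangle=M\ell/m\in(0,M]$ and $\|z\|^2\le M+\beta$. Take vectors $\xi_1,\dots,\xi_t$, orthogonal to all the $\varphi_i$, with
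$$\|\xi_i\|^2=1-\|z\|^2,\qquad\langle\xi_i,\xi_{i'}\rangle=-\beta\quad(i\ne i').$$
They exist because the least eigenvalue of the prescribed Gram matrix is at least $1-M-t\beta\ge\tau$. The vectors $\varphi_i$ and $\chi_i:=z+\xi_i$ together form an $M$-coherent dictionary in their span.

For $n\le J$, summing (3) gives $\langle f_n,\chi_i\rangle=\rho\frac\ell m(\zeta-y_n)$. Here
$$-y_n\le\frac\ell m(\zeta-y_n)\le\frac\ell m(\zeta-y_J)=y_J\le y_n.$$
The first $J$ choices therefore remain admissible.

Let $e=z-P_{S_J}z$. Then $f_J=m\zeta e$, and by (2),
$$\|e\|^2=\langle e,\varphi_i\rangle=\alpha:=\frac{\rho\ell}{mk}\qquad(i>J).$$
Suppose that $\chi_1,\dots,\chi_\nu$ are chosen next, and put $\Xi_\nu=\xi_1+\dots+\xi_\nu$. By symmetry,
$$f_{J+\nu}=m\zeta e-c(\nu e+\Xi_\nu),\qquad c=\frac{m\zeta\nu\alpha}{\nu^2\alpha+\|\Xi_\nu\|^2},$$
with $c=0$ if $\nu=0$. The scalar product of this residual with $\varphi_i$, $i>J$, is $(m\zeta-c\nu)\alpha\ge0$. Its scalar product with $\chi_i$, $i>\nu$, is that number plus $c\nu\beta\ge0$. So OGA may choose all of $\chi_1,\dots,\chi_t$. Since $\|\Xi_t\|^2\ge t\tau$ and $t\alpha\le\rho/2$, we get
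$$\|f_m\|^2=m^2\zeta^2\alpha\,\frac{\|\Xi_t\|^2}{t^2\alpha+\|\Xi_t\|^2}\ge\rho m\zeta^2\,\frac\ell k\cdot\frac{2\tau}{2\tau+\rho}.$$

On the other hand, $k/\ell\ge2$, so for $i\le J$,
$$|x_i|=\frac k\ell(1-\eta)+2(J-i)\le\frac k\ell(b-i+1).$$
Hence $\sigma_m(f)^2\le\|\sum_{i\le J}x_i\varphi_i\|^2\le\rho(k/\ell)^2\Sigma$. Dividing the two estimates gives (1). □

## 4. Proofs

By Gershgorin's theorem, the Gram matrix of $N$ distinct atoms has least eigenvalue at least $M(K-N)$. In particular, fewer than $K$ atoms are linearly independent.

**Lemma 10.** *Let $S,R$ be disjoint sets of $n$ and $r$ atoms. Put $k=K-n$, suppose that $\ell=k-r>0$, and put $q=rk/(\rho\ell)$. Let $h\perp S$, and let $|\langle h,\varphi\rangle|\le d$ for $\varphi\in R$. Write $P_{S\cup R}h=\sum a_\varphi\varphi$ and $X=\sum_{\varphi\in R}|a_\varphi|$. Then*
$$X\le qd,\qquad\|P_{S\cup R}h\|^2\le dX\le qd^2.$$

*Proof.* Let $X'=\sum_{\varphi\in S\cup R}|a_\varphi|$. The normal equations give $\rho|a_\varphi|\le|\langle h,\varphi\rangle|+MX'$. Summing over $S\cup R$ and using $\rho=KM$, we get $MX'\le rd/\ell$. Summing over $R$ then gives $\rho X\le rd+r^2d/\ell=rkd/\ell$. Finally, $\|P_{S\cup R}h\|^2=\sum_{\varphi\in R}a_\varphi\langle h,\varphi\rangle\le dX$. □

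**Setup.** Fix $p\ge0$ and $s\ge1$ with $b:=K-p-2s>0$, and put $m=p+s$. For Theorems 4 and 5 we take $p=0$, so that $b=K-2m$ as before. We may assume $f_m\ne0$. Then the chosen atoms are distinct and $|\mathcal D|>m$.

Let $T$ be any set of $m$ atoms containing $S_p$. The infimum of $\|f-P_Tf\|$ over such sets is at most $\sigma_s(f_p)$, so it suffices to compare $\|f_m\|$ with $\|f-P_Tf\|$. The constants in Theorems 4 and 7 are at least 1, so we may assume $T\ne S_m$.

For $0\le n\le m$ put $R_n=T\setminus S_n$, $V_n=T\cup S_n$, and
$$j_n=|S_n\setminus T|,\qquad r_n=|R_n|=m-n+j_n,$$
$$k_n=K-n,\qquad\ell_n=k_n-r_n=K-m-j_n.$$
Then $j_n\le s$, $r_n\ge1$ and $\ell_n\ge b>0$. Define
$$v_n=f-P_{V_n}f,\qquad E_n=\|P_{V_n}f_n\|^2,\qquad Z_n=\frac{k_n}{r_n}E_n.$$
Thus $v_0=f-P_Tf$ and $\|f_n\|^2=E_n+\|v_n\|^2$. For $n<m$ put $\delta_n=\|v_n\|^2-\|v_{n+1}\|^2\ge0$. We call step $n$ *right* if $g_n\in T$, and *wrong* otherwise.

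When discussing a single step we drop the index $n$, and write $u=d^2/\rho$ and $q=rk/(\rho\ell)$. Lemma 10 gives
$$E\le qd^2,\qquad Z\le uk^2/\ell.\tag{4}$$

Applied to the pair of sets $\varnothing,S$, the lemma also shows that every atom $\varphi\notin S$ satisfies $\|P_S\varphi\|\le\omega$, where
$$\omega^2=\frac{Mn}k,\qquad M+\omega^2=\frac\rho k,\qquad1-\omega^2=\frac{\rho(k-1)}k.$$
Put $\tilde g=g-P_Sg$ and $t=\|P_Sg\|\le\omega$. It follows that
$$|\langle\tilde g,\varphi\rangle|\le M+t\omega\qquad(\varphi\in\mathcal D\setminus S_{n+1}).\tag{5}$$
Finally, $f_{n+1}=f_n-\langle f_n,g\rangle\tilde g/(1-t^2)$, so
$$D^2:=\|f_n\|^2-\|f_{n+1}\|^2=\frac{d^2}{1-t^2}\ge d^2.\tag{6}$$

**Lemma 11.** *At a right step, $Z_{n+1}\le Z_n$.*

*Proof.* Here $V_{n+1}=V_n$, so $D^2=E_n-E_{n+1}$. Also $r_{n+1}=r-1\ge1$. By (5), for $\varphi\in R_{n+1}$,
$$|\langle f_{n+1},\varphi\rangle|\le d\left(1+\frac{M+t\omega}{1-t^2}\right)=D\,F(t),\qquad F(t):=\frac{\rho-t^2+t\omega}{\sqrt{1-t^2}}.$$
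On $[0,\omega]$ we have $(1-t^2)^{3/2}F'(t)=\omega-t+Mt+t^3\ge0$. Hence $F(t)^2\le F(\omega)^2=\rho k/(k-1)$. Lemma 10 now gives
$$E_{n+1}\le\frac{(r-1)(k-1)}{\rho\ell}\cdot\frac{\rho k}{k-1}D^2=\frac{(r-1)k}\ell(E_n-E_{n+1}).$$
Since $\ell+(r-1)k=r(k-1)$, this is the assertion. □

At a wrong step we have $n\ge p$ and $j+1\le r\le s$. Therefore
$$\ell>1,\qquad k\ge j+2,\qquad\ell-r\ge b-j.\tag{7}$$

**Lemma 12.** *At a wrong step,*
$$\delta\ge\delta_*:=u\,\frac{(\ell-r)_+^2}{\ell(\ell-1)}.$$

*Proof.* We may assume that $\theta:=1-r/\ell>0$. We have
$$\delta=\frac{\langle v,g\rangle^2}{1-\|P_Vg\|^2}.$$
Put $\mu=\rho/k$, so that $q\mu=r/\ell$. By (5) and Lemma 10, $\|P_V\tilde g\|=\gamma\sqrt q$ for some $\gamma$ with $0\le\gamma\le M+t\omega$. Put $e=\mu-\gamma$. Then $e\ge\omega(\omega-t)\ge0$.

Since $v=f_n-P_Vf_n$ and $P_Vf_n\perp S$, inequality (4) gives
$$|\langle v,g\rangle|\ge d-|\langle P_Vf_n,P_V\tilde g\rangle|\ge d(1-q\gamma)=d(\theta+qe).$$

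For the denominator, use $t^2\ge\omega^2-2e$ and $\gamma^2\ge\mu^2-2\mu e$. With $B:=1-\omega^2-q\mu^2=\rho(\ell-1)/\ell$, we obtain
$$1-\|P_Vg\|^2=1-t^2-q\gamma^2\le B+2ek/\ell.$$
Now $\theta k/\ell\le qB$, because $\ell-r\le r(\ell-1)$. Hence
$$B+2ek/\ell\le B(1+2qe/\theta)\le B(\theta+qe)^2/\theta^2.$$
Thus $\delta\ge d^2\theta^2/B=\delta_*$. □

At a wrong step define
$$Z_*:=\frac{k-1}r\,(E-d^2+\delta_*).$$
Since $\delta_*\le u\le d^2$, we have $Z_*\le Z$. If $\ell>r$, direct expansion using $k=\ell+r$ and $(k-1)\rho=k-nM$ gives
$$Z_*=uY-\frac{k-1}k\left(\frac{uk^2}\ell-Z\right),\qquad Y:=\frac{(k-2)^2}{\ell-1}+\frac{nM}r.\tag{8}$$
The expression in large parentheses is nonnegative by (4). We shall also use $M(\ell-1)\le M(K-1)=1$.

**Lemma 13.** *Let $\Lambda\ge1$, $w_0=0$, and $0<w_j\le j$ for $1\le j\le s$. Suppose that at each wrong step*
$$w_{j+1}Z_*-w_jZ\le\Lambda(K-m)\delta_*.\tag{9}$$
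*Then*
$$\|f_m\|^2\le\Lambda\,\frac{j_m}{w_{j_m}}\,\|v_0\|^2.$$

*Proof.* We claim that the potential
$$w_{j_n}Z_n+\Lambda(K-m)\|v_n\|^2$$
does not increase. For right steps this is Lemma 11.

At a wrong step, $r_{n+1}=r$, and (6) gives $E_{n+1}\le E-d^2+\delta$. Hence
$$Z_{n+1}\le Z_*+\frac{k-1}r(\delta-\delta_*).$$
With $i=m-n-1\ge0$ we have $r=j+1+i$ and $k-1=K-m+i$. Since $K-m=b+s\ge j+1$, it follows that $(j+1)(k-1)\le r(K-m)$. Lemma 12 and (9) now yield
$$w_{j+1}Z_{n+1}-w_jZ\le\Lambda(K-m)\delta_*+(K-m)(\delta-\delta_*)\le\Lambda(K-m)\delta.$$
This proves the claim.

At $n=m$ we have $r_m=j_m$ and $k_m=K-m$. Comparing with $n=0$ gives
$$E_m\le\Lambda\frac{j_m}{w_{j_m}}\left(\|v_0\|^2-\|v_m\|^2\right).$$
Add $\|v_m\|^2$ to both sides and use $\Lambda j_m/w_{j_m}\ge1$. □

*Proof of Theorem 7.* Put
$$A_n=(K-n-2)^2+n,\qquad\Lambda=\frac{A_p}{b^2}\ge1,\qquad w_j=\sum_{i=0}^{j-1}\left(1-\frac ib\right)_+^2.$$
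Consider a wrong step. Since $Z_*\le Z$, the left side of (9) is at most $(1-j/b)_+^2Z_*$. This proves (9) when $j\ge b$.

Let $j<b$. Then $\ell>r$ by (7), and (8) gives $Z_*\le uA_n/(\ell-1)$. Also $A_n\le A_p$, because $A_{i-1}-A_i=2(K-i-2)\ge0$ for $i\le n$. Therefore
$$\left(1-\frac jb\right)^2Z_*\le\frac{(\ell-r)^2}{b^2}\cdot\frac{uA_p}{\ell-1}=\Lambda\ell\delta_*\le\Lambda(K-m)\delta_*.$$
So Lemma 13 applies. The ratio $j/w_j$ is nondecreasing, whence $\|f_m\|^2\le\Lambda(s/w_s)\|v_0\|^2$. This is the stated bound. □

*Proof of Theorem 4.* The lower bound is Theorem 9(a). For the upper bound take $p=0$, $w_j=j$ and $\Lambda=\lambda^2$, where $\lambda=(K-2)/b$. The hypothesis gives $b\ge0.4K>m$ and $1\le\lambda\le2.5$. In particular, $\ell>r$ at every wrong step.

By (8) and the inequality $(j+1)(k-1)\ge jk$,
$$(j+1)Z_*-jZ\le u\left((j+1)Y-\frac{jk^2}\ell\right)\le\frac{u\,G(k)}{\ell-1},$$
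where
$$G(x)=(x-2)^2+K-x-4j(x-1)+\frac{jx^2}\ell.$$
The second inequality used $j+1\le r$ and $M(\ell-1)\le1$.

We have $K-m=\ell+j$ and $\lambda(\ell-r)\ge\lambda(b-j)\ge K-2-2.5j\ge0$. So (9) will follow from
$$G(k)\le\left(1+\frac j\ell\right)(K-2-2.5j)^2.\tag{10}$$

For $x\ge k$ we have $x\ge\ell$ and $x\ge j+2$, so
$$G(x+1)-G(x)=2x-4-4j+\frac{j(2x+1)}\ell\ge2(x-j-2)\ge0.$$
Since $(K-j)-k=n-j$ is a nonnegative integer, $G(k)\le G(K-j)$. Subtracting $G(K-j)$ from the right side of (10) leaves
$$\frac j\ell\Big[\ell\,(K+1+1.25j)-(2+1.5j)(2K-2-3.5j)\Big].$$
As $\ell\ge0.7K-j$, the bracket is at least
$$(2j+2-0.8K)^2+(0.06K^2-0.1K)+0.075jK+j,$$
which is positive because $K>2$. This proves (10), and Lemma 13 gives $\|f_m\|\le\lambda\|v_0\|$. □

*Proof of Theorem 5.* The bound $L\le U$ is Theorem 7 with $p=0$.

For the lower bound, put $c=\min(m,b)$. Comparing the sum with its first term and with $\int_0^c(1-x/c)^2dx$, and counting its nonzero terms, we find
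$$\max\left(1,\tfrac13\min(m,b)\right)\le\Sigma/b^2\le\min(m,b+1).\tag{11}$$
If $m\le9$ or $b\ge m/3$, Theorem 9(a) gives $L^2/U^2\ge\Sigma/(mb^2)\ge1/9$. Otherwise (1) applies. Its three factors are at least $(27/32)^2$, $9/19$ and $1/2$, and their product exceeds $1/9$.

Now let $m\to\infty$ and $b/m\to0$. Then $K\sim2m$, $\rho\to1$, $U\to\infty$ and $J:=\lceil b\rceil=o(m)$. The right side of (1) tends to $1\cdot\frac12\cdot\frac23=\frac13$.

It remains to prove the matching upper bound. By scaling, it suffices to consider a sequence of instances of our setup with
$$p=0,\qquad \sigma:=\|v_0\|=1/U=o(1),\qquad\|f_m\|^2\ge1/4,$$
and to show that $\|f_m\|^2\le\frac13+o(1)$.

Use the weights from the proof of Theorem 7, for which $w_J=w_m$. If $j_m\le J$, then Lemma 13 gives $\|f_m\|^2\le J/m=o(1)$. So for large $m$ there are more than $J$ wrong steps. Since $\sum\delta_n\le\sigma^2$, there is a wrong step $n_0$, with $j=j_{n_0}<J$, such that
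$$\delta_{n_0}\le\sigma^2(b-j)^2/\Sigma.$$
Put $i=n_0-j$ and $\kappa=(b-j)/(b-j+i)\in(0,1]$. At this step $\ell-r=b-j+i$, $\ell\sim m$ and $q\le(2+o(1))m$. Lemma 12 gives
$$d_{n_0}^2\le\frac{\rho\ell^2\kappa^2\sigma^2}\Sigma=(1+o(1))\frac{\kappa^2}{4m}.$$

Let $X_n$ be the sum of the absolute values of the coefficients of $P_{V_n}f_n$ on $R_n$. These coefficients are also those of $P_{V_n}f$ on $R_n$. By Lemma 10,
$$E_{n_0}\le\left(\tfrac12+o(1)\right)\kappa^2,\qquad X_{n_0}\le(1+o(1))\sqrt m.\tag{12}$$
Since $E_{n_0}\ge\frac14-\sigma^2$, eventually $\kappa\ge\frac12$. Hence $i\le b$ and $n_0=o(m)$.

Fix $\eta\in(0,1)$ and let $n_0\le n\le(1-\eta)m$. For large $m$, the Gram matrix of $V_n$ has least eigenvalue at least $M\ell_n\ge\eta/3$. Also $\|P_{V_n}f-P_{V_{n_0}}f\|\le\sigma$ and $R_n\subset R_{n_0}$. By the Cauchy–Schwarz inequality,
$$X_n\le X_{n_0}+\sigma\sqrt{3m/\eta}\le(1+o(1))\sqrt m,$$
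uniformly in $n$. Lemma 10 gives $d_n\ge E_n/X_n$, and $E_n\ge\|f_n\|^2-\sigma^2\ge(1-o(1))\|f_n\|^2$. So, by (6),
$$\frac1{\|f_{n+1}\|^2}-\frac1{\|f_n\|^2}\ge\frac{d_n^2}{\|f_n\|^4}\ge\frac{1-o(1)}m.$$
By (12), $\|f_{n_0}\|^{-2}\ge2-o(1)$. Summing over $n$ gives $\|f_m\|^{-2}\ge3-\eta-o(1)$. Since $\eta$ was arbitrary, the proof is complete. □

*Proof of Corollary 6.* We have $b=\varepsilon/M$ and
$$U^2=\frac{(1-M)^2}{\varepsilon^2}\cdot\frac{mb^2}\Sigma.$$
By (11), $mb^2/\Sigma\le3\max(1,mM/\varepsilon)\le3/\varepsilon$. This proves the first assertion. Again by (11),
$$\frac{mb^2}\Sigma\asymp\frac m{\min(m,b+1)}\asymp\frac K{b+1}=\frac\rho{\varepsilon+M}.$$
Since $M<1/3$ when $m\ge2$, the second assertion follows from Theorem 5. □

*Proof of Corollary 8.* We may assume $6Ms<1$. Then $b=K-p-2s>3s$, and
$$a:=K-p-2\ge M^{-1}-s-1\ge p.$$
By convexity,
$$\frac1s\sum_{j=0}^{s-1}(b-j)^2\ge\left(a-\tfrac52(s-1)\right)^2\ge a^2-5a(s-1).$$
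Theorem 7 therefore gives
$$\|f_{p+s}\|^2-\sigma_s(f_p)^2\le\frac{p+5a(s-1)}{a^2+p}\|f_{p+s}\|^2\le\frac{5s-4}a\|f_{p+s}\|^2.$$
Finally, $6Msa\ge6s-6Ms(s+1)\ge5s-1$, so $(5s-4)/a\le6Ms$. □

## 5. References

[1] T. T. Cai, L. Wang, and G. Xu. Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inform. Theory*, 56(7):3516–3522, 2010.

[2] A. Cohen, W. Dahmen, and R. DeVore. Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.*, 45:113–127, 2017.

[3] D. L. Donoho, M. Elad, and V. N. Temlyakov. On Lebesgue-type inequalities for greedy approximation. *J. Approx. Theory*, 147:185–195, 2007.

[4] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Approximation of functions over redundant dictionaries using coherence. In *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 243–252, 2003.

[5] C. Herzet, C. Soussen, J. Idier, and R. Gribonval. Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283, 2012.

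[6] E. D. Livshitz. On the optimality of the Orthogonal Greedy Algorithm for μ-coherent dictionaries. *J. Approx. Theory*, 164(5):668–681, 2012. Theorem 3 above is quoted from arXiv:1003.5349.

[7] M. Makurin, Yu. Malykhin, K. Ryutin, and V. Temlyakov. Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765, 2026.

[8] D. Savu and V. N. Temlyakov. Lebesgue-type inequalities for greedy approximation in Banach spaces. *IEEE Trans. Inform. Theory*, 59(2):1098–1106, 2013.

[9] C. Shao et al. Almost optimality of the orthogonal super greedy algorithm for μ-coherent dictionaries. *Axioms*, 11(5):186, 2022.

[10] V. N. Temlyakov and P. Zheltov. On performance of greedy algorithms. IMI Preprint 2010:02, University of South Carolina, 2010.

[11] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10):2231–2242, 2004.

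[12] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9):6215–6221, 2011.
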